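# On the expressiveness of a single equivariant two-body Hamiltonian: the ground-state energy determines the graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant quantum models for graphs place one qudit on each vertex and the same interaction on each edge. Since symmetry and few-bodyness together are known to limit expressiveness, it is natural to ask how much of the graph such a model can see. We show that one fixed Hamiltonian can see all of it. There is an absolute constant $d_0$ such that, in every local dimension $d\ge d_0$ and for almost every real on-site field and nearest-neighbor coupling with negative off-diagonal entries, the ground-state energies of the non-isomorphic connected graphs are linearly independent over the rationals. Two finite graphs then have the same ground-state energy if and only if they are isomorphic. In the same dimensions, and for almost every Hermitian field and coupling, the spectrum is a complete graph invariant, and so is one output probability of a single equivariant layer. Neither the local dimension nor the couplings depend on the number of vertices. The constant $d_0$ is large, and the results concern exact values, so they do not give an efficient isomorphism test.

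## I. Introduction

Geometric quantum machine learning builds the symmetries of a task into the model that is meant to solve it [1]. Hardware adds a second constraint, namely that the generators of the model act on few particles at a time. These two constraints interact in unexpected ways [2]. For the symmetric group $S_n$, Kazi, Larocca and Cerezo proved that equivariant one- and two-body qubit gates generate every special unitary within the invariant sectors, but cannot set all the relative phases between them [3]. They also asked what other failures of expressiveness can arise when few-bodyness is combined with symmetry.

Learning on graphs is one of the main motivations for $S_n$-equivariance. In this setting the two-body generators of Ref. [3] are summed over the edges of an input graph instead of over all pairs [4–6]. Here too there are surprises. On qubits, the Ising generators of a graph can have symmetries that do not come from its automorphisms [7]. A more basic failure would be for two different graphs to look identical to the model. Classical methods of bounded Weisfeiler–Leman dimension have this defect [8]. The universality theorem of Mernyei, Meichanetzidis and Ceylan [4] avoids it by giving each vertex a random identifier, so that the number of qubits per vertex grows with the graph.

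The sharpest form of the question concerns a single Hamiltonian of fixed local dimension. Rudolph proposed the spectrum of the qubit exchange Hamiltonian as a graph invariant [9,10]. It was later shown that no sector with a fixed number of excitations distinguishes all graphs [11,12]. Hen and Young [13] and Vinci *et al.* [14] found numerically that the transverse-field Ising model separates many difficult pairs, and Ref. [14] left open whether its spectrum is a complete invariant. To our knowledge, no fixed nearest-neighbor spin model has been shown to have this property.

In this work we prove that almost every such model has it, once the local dimension exceeds an absolute constant. For generic couplings with negative off-diagonal entries, the lowest eigenvalue alone suffices. Our constant is large, so the question for the qubit Ising model remains open.

## II. Results

### A. Background: equivariant graph Hamiltonians

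All graphs are finite, simple and nonempty. Let $f$ be a Hermitian operator on $\mathbb C^d$, and let $h$ be a Hermitian operator on $\mathbb C^d\otimes\mathbb C^d$ that commutes with the swap. To a graph $\Gamma$ with vertex set $V$ we associate

$$H_\Gamma=\sum_{v\in V}f_v+\sum_{\{u,v\}\text{ edge}}h_{uv}. \tag{1}$$

Relabeling the vertices conjugates $H_\Gamma$ by the corresponding permutation of the qudits. For the complete graph, Eq. (1) is an $S_n$-equivariant two-body generator in the sense of Ref. [3]. In general, $e^{-iH_\Gamma}$ is one layer of the equivariant Hamiltonian circuits of Ref. [4].

We write $E(\Gamma)$ for the lowest eigenvalue of $H_\Gamma$. Given a basis state $|0\rangle$ of $\mathbb C^d$, and with $n=|V|$, the return probability is

$$P(\Gamma)=\big|\langle 0|^{\otimes n}e^{-iH_\Gamma}|0\rangle^{\otimes n}\big|^2 .$$

A quantity is a *complete invariant* if it agrees on two graphs exactly when they are isomorphic.

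**Definition 1.** The pair $(f,h)$ is *strictly stoquastic* if both matrices are real and all their off-diagonal entries are negative. It is *generic* if, in addition, its free entries (those left after imposing matrix symmetry and swap symmetry) are algebraically independent over $\mathbb Q$.

Almost every strictly stoquastic pair is generic. By the Lindemann–Weierstrass theorem, one example has free entries $-e^{\sqrt p}$ for distinct primes $p$.

### B. Main results

**Theorem 1.** *There is an absolute constant $d_0$ with the following property. Let $d\ge d_0$, and let $(f,h)$ be a generic strictly stoquastic pair. Then the numbers $E(\Gamma)$, where $\Gamma$ runs over the isomorphism classes of connected graphs, are linearly independent over $\mathbb Q$.*

The ground-state energy is additive over connected components, so we obtain the following.

**Corollary 1.** *For $(f,h)$ as in Theorem 1, the ground-state energy is a complete invariant of all graphs.*

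No classical spin model can do this. If $f$ and $h$ are diagonal, then $E(\Gamma)$ is a combination of their entries with integer coefficients between $0$ and $n^2$. It therefore takes only polynomially many values on $n$-vertex graphs.

Kronecker's theorem turns Theorem 1 into a universality statement for relative phases between graphs.

**Corollary 2.** *Let $(f,h)$ be as in Theorem 1. Assign arbitrary phases to finitely many non-isomorphic connected graphs. For every $\epsilon>0$ there is one time $t$ such that, on each of these graphs, $e^{-itH_\Gamma}$ multiplies the ground state by a phase within $\epsilon$ of the assigned one.*

The sign condition is not needed for the other two invariants.

**Theorem 2.** *Let $d\ge d_0$. For Lebesgue-almost every Hermitian pair $(f,h)$, the spectrum of $H_\Gamma$ (with multiplicities) and the return probability $P(\Gamma)$ are each complete invariants of all graphs.*

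The proofs, given in the Supplemental Material, have a combinatorial part and a spectral part. The first concerns a machine that has boundedly many bits per vertex and no access to an ordering of the vertices.

**Definition 2.** A *set program* is a finite program with finitely many variables, each holding a subset of $V$. Some variables are read-only and hold the *seed* $\chi$. The others start empty. An instruction can:

- assign a Boolean combination of variables to a variable;
- branch on whether a variable is empty;
- store, as a singleton, an arbitrarily chosen element of a nonempty variable;
- branch on whether two singletons are adjacent;
- print a bit, accept, or reject.

**Theorem 3.** *There is a single set program with the following properties.*

1. *On any graph $\Gamma$ and seed $\chi$, either all runs reject, or all runs accept and print the same string $\operatorname{code}(\Gamma,\chi)$.*
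2. *If $\operatorname{code}(\Gamma,\chi)=\operatorname{code}(\Gamma',\chi')$, then $\Gamma\cong\Gamma'$.*
3. *Every graph has an accepted seed.*

The difficulty is that a seed is far too small to hold vertex identifiers. We single out vertices in decreasing order of how strongly they split the rest of the graph, following the valence reduction of Zemlyachenko [15]; see also Ref. [16]. The key observation is that a vertex which splits off $j$ others can store a message of $O(\log j)$ bits in the sum of the seed over its neighborhood. Moreover, all vertices can do so at once. These messages suffice to reduce the graph to a labeled tree.

For the spectral part, let each site carry a symbol from a finite alphabet $\mathcal A$ containing a blank. In addition, a site may hold a *head* with a state in a finite set $\mathcal Q$. A *rule* is a pair $(F,K)$ of complex one-site and two-site matrices, with $K$ commuting with the swap. Their nonzero entries may only connect basis states containing exactly one head. Define

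$$T_\Gamma=\sum_vF_v+\sum_{\{u,v\}\text{ edge}}K_{uv},\qquad m_t(\Gamma)=\langle s|T_\Gamma^{\,t}|s\rangle. \tag{2}$$

Here $|s\rangle$ is the sum of the $n$ configurations with all symbols blank and a single head in a fixed start state $q_0$.

**Proposition 1.** *There are fixed finite sets $\mathcal A$ and $\mathcal Q$ with the following property. Let $\Gamma_1,\dots,\Gamma_k$ be non-isomorphic connected graphs, and let $a_1,\dots,a_k$ be real. If $\sum_ia_i\,m_t(\Gamma_i)=0$ for every $t$ and every rule made of symmetric nonnegative matrices, then all $a_i$ vanish.*

To prove this, we let the head guess a seed and run the program of Theorem 3 many times. The moments then contain high powers of polynomials that spell out the codes, and such powers are linearly independent. Second-order perturbation theory recovers the moments from $E(\Gamma)$ and from $P(\Gamma)$.

## III. Discussion

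We have shown that equivariance, two-bodyness and a constant local dimension do not force a model to lose any information about a graph. This holds for one generator and one number, provided that the local dimension is large enough and the couplings are generic. There is no conflict with Refs. [11,12], since our proof uses configurations in which the number of non-blank sites is unbounded.

The result is about expressiveness rather than efficiency. There are $2^{\Omega(n^2)}$ non-isomorphic graphs on $n$ vertices, and their ground-state energies lie in an interval of length $O(n^2)$. Hence, for any fixed couplings, some two of these energies differ by only $2^{-\Omega(n^2)}$.

We have not tried to compute or optimize $d_0$. It would be interesting to know whether $d=2$ suffices, and whether rational couplings can replace generic ones. The analogous question for hypergraphs and $k$-body couplings is also left open.

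---

# Supplemental Material

Note A fixes conventions. Note B proves Theorem 3, and Note C deduces Proposition 1 from it. Theorems 1 and 2 follow in Notes D and E.

## Supplementary Note A: Notation

We write $A(u,w)\in\{0,1\}$ for the adjacency matrix and $N(u)$ for the neighborhood of $u$.

A function of the graph, the seed and boundedly many arguments is *computable* if one set program evaluates it on all inputs, with a result independent of its choices. We use the following facts freely.

- A program can loop over a set by copying it and deleting chosen elements one at a time. It can therefore quantify over vertices, count them, and form the set of vertices with a computable property.
- The cardinality of a variable is a digit in base $n+1$. Thus a program can do arithmetic with boundedly many integers of size at most a fixed polynomial in $n+1$.
- Breadth-first search finds components and distances in any computable directed graph on $V$.
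- Computable functions can be used as subroutines, to any fixed depth.

A string of polynomial length is computable if its length and its $i$-th symbol are.

We also need a standard coloring fact. Suppose that each of finitely many objects declares a *conflict* with at most $D$ others. Every subgraph of the conflict graph then has a vertex of degree at most $2D$. Hence the objects can be ordered so that each conflicts with at most $2D$ earlier ones, and $2D+1$ colors suffice to separate all conflicting pairs.

## Supplementary Note B: Proof of Theorem 3

For each graph we construct a *proper* seed, and we describe how to decode it. On an arbitrary seed, the program applies the same definitions to whatever it decodes. It rejects if a value is out of range, or if something required to exist or to be unique is not. All size bounds below refer to the proper seed.

### 1. Levels

Delete the vertices one at a time. At any moment, divide the remaining vertices into *classes* according to their neighbors among the deleted vertices. The *defect* of a remaining vertex $u$ is

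$$\sum_{C\text{ class}}\min\big(|C\cap N(u)|,\ |C\setminus N(u)|\big).$$

Always delete a vertex $v$ of largest defect, and call that defect its *level* $\ell(v)$. Refining classes and deleting vertices cannot increase a defect, so the levels are non-increasing in time.

For $0\le j\le n$, put

$$V_j=\{v:\ell(v)\le j\},\qquad M_j=\{v:\ell(v)=j\},$$

and let $V_{-1}=\emptyset$. Let $Q_j$ be the partition of $V_j$ by neighbors outside $V_j$, and let $Q_j(w)$ be the class of $w$. For $D\in Q_j$, set $\operatorname{maj}(u,D)=1$ if $u$ is adjacent to more than half of $D$, and $0$ otherwise.

For $u,w\in V_j$, possibly equal, draw an *arrow* $u\to_jw$ when

$$A(u,w)\ne\operatorname{maj}(u,Q_j(w)).$$

The number of arrows leaving $u$ is its defect at the moment when exactly $V_j$ remains. Therefore

$$\text{at most } j \text{ arrows } \to_j \text{ leave each vertex.} \tag{3}$$

Let $\Lambda_j$ be the graph on $V_j$ that joins two distinct vertices when there are arrows in both directions. All these objects are computable from the levels.

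### 2. Storing messages in the seed

We build functions $x:V\to\{-4,\dots,4\}^r$ by splitting $V$ repeatedly. Each current set $C$ has a prescribed sum $\sigma(C)\in\mathbb Z^r$, starting from $\sigma(V)=0$. The sum is *admissible* if $\|\sigma(C)\|_\infty\le\phi(|C|)$, where $\phi(s)=\lceil4\sqrt s\,\rceil$. Once only singletons remain, their sums define $x$.

**Lemma 1.** *Split a set with admissible sum into sets of sizes $1\le a\le b$. The sum can be divided admissibly between them. Independently in each coordinate, the possible shares of either set form an integer interval of length at least $\sqrt a$.*

*Proof.* If the coordinate equals $s$, the share of the smaller set ranges over $[-\phi(a),\phi(a)]\cap[s-\phi(b),s+\phi(b)]$. This interval has length at least $\min\{2\phi(a),\ \phi(a)+\phi(b)-\phi(a+b)\}$. The second quantity is at least $4(2-\sqrt2)\sqrt a-1\ge\sqrt a$. ∎

**Lemma 2.** *Fix an integer $\kappa\ge1$. Give each vertex $v$ three nonnegative integers smaller than $(\ell(v)+2)^\kappa$. There is a seed, with a number of sets depending only on $\kappa$, from which these integers and the levels are computable.*

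*Proof.* Vertices of level below $16$ are flagged, and their data are stored directly. For the others take $r=28\kappa+1$. We follow the deletion process, using the classes and the deleted singletons as the current sets.

When a vertex $v$ of level $j$ is deleted, split every class by $N(v)$, and then split off $v$. From then on $N(v)$ is a union of current sets, so the vector

$$\operatorname{tag}(v)=\sum_{w\in N(v)}x(w)$$

is fixed. The smaller sides of the splits by $N(v)$ have total size $j$. By Lemma 1, each coordinate of the tag can be chosen freely in an integer interval of length at least $\sqrt j$.

For $j\ge16$, let $e=\lfloor\log_2\sqrt j\rfloor-1\ge1$. Make the first coordinate congruent to $2^e$ modulo $2^{e+1}$, which reveals $e$. Use each other coordinate, modulo $2^e$, as a digit. Since $j+2\le2^{7e}$, these $28\kappa$ digits can hold $j$ and the three integers. ∎

We will define three labels $a(v),b(v),c(v)$, each bounded by a fixed polynomial in $\ell(v)$. Their definitions do not involve the seed of Lemma 2. We may therefore treat them, and the levels, as computable.

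### 3. Local names

**Lemma 3.** *For suitable labels $a$, there are computable graphs $G_j$ on $V_j$, with $G_{-1}$ empty, such that:*

1. *$G_j$ contains $G_{j-1}$ and $\Lambda_j$;*
2. *the degrees of $G_j$ are bounded by a fixed polynomial in $j$;*
3. *for each edge of $G_j$ not in $G_{j-1}$, some vertex of $M_j$ is within $G_j$-distance two of both its ends.*

*Proof.* For $D\in Q_j$, let $D^\circ$ consist of the vertices of $D\cap V_{j-1}$ that receive no arrow $\to_j$ from $M_j$. This set is empty or is a class of $Q_{j-1}$.

For $m\in M_j$, let $\mu(m)=\{w:m\to_jw\}$. The *star* of $m$ is the union of $\mu(m)$ with all $D^\circ$ such that $|D^\circ|\le2j$ and $D$ meets $\mu(m)\cup\{m\}$. It has at most $s_j=2j^2+3j$ elements.

We claim that every edge $\{u,w\}$ of $\Lambda_j$ not in $\Lambda_{j-1}$ has an end in $M_j$ or in a star. Suppose that both ends lie in $V_{j-1}$ and, without loss of generality, that $u\not\to_{j-1}w$. Put $D=Q_j(w)$ and $D'=Q_{j-1}(w)$. Then $\operatorname{maj}(u,D')\ne\operatorname{maj}(u,D)$. Hence $D'\neq D$, and at least half of $D'$ receives an arrow $\to_j$ from $u$. By Eq. (3), $|D'|\le2j$.

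If $w$ lies in some $\mu(m)$, we are done. Otherwise $D'=D^\circ$. Since $D^\circ\ne D$, the class $D$ meets some $\mu(m)\cup\{m\}$, and $w$ lies in the star of that $m$. This proves the claim.

Next we use the greedy conflict-free coloring of Ref. [17]. Order $M_j$, and let $m(w)$ be the first vertex whose star contains $w$. In this order, choose $a(m)\in\{0,\dots,s_j\}$ different from $a(m(w))$ for every $w$ in the star of $m$ with $m(w)\ne m$.

*Link* $w$ to $m\neq w$ if the star of $m$ contains $w$ and no other vertex of $M_j$ with the same label $a$ has this property. A vertex in a star is then equal or linked to $m(w)$. Each vertex has at most $2s_j+1$ links. The union of $G_{j-1}$, $\Lambda_j$ and the links is the required graph. ∎

**Lemma 4.** *For suitable labels $b$ and a bounded addition to the seed, every vertex has a computable string $\operatorname{word}(v)$ with the following property. Distinct vertices of $M_j$ in the same component of $G_j$ have distinct words.*

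*Proof.* A *cluster of level $j$* is a component $U$ of $G_j$ that meets $M_j$. Its *parts* are the components of $G_{j-1}$ inside it. By Lemma 3, a component of $G_j$ that misses $M_j$ is a component of $G_{j-1}$. Hence every part is a cluster of lower level. Call a component of $G_{j-1}$ *large* if it has more than $j$ vertices, and *small* otherwise.

For $Z\subseteq V_j$, form $\mathcal E_j(Z)$ in three steps. Take the ball of radius two around $Z$ in $G_j$, add all small components of $G_{j-1}$ that it meets, and take the ball of radius two again. The relation $u\in\mathcal E_j(v)$ is symmetric. Also $|\mathcal E_j(Z)|\le p(j)|Z|$ for a fixed increasing polynomial $p$ with integer coefficients.

*Anchors.* Each $w\in U$ receives an anchor $m\in U$ with $w\in\mathcal E_{\ell(m)}(m)$. If $w$ lies in a large part, use its anchor in that part. Otherwise take $m\in M_j$. This is possible because either $w\in M_j$, or $w$ lies in a small part, which is incident with an edge not in $G_{j-1}$.

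*A spanning tree.* The *objects* of $U$ are its vertices of level $j$ and its large parts. Join each $m\in U\cap M_j$ to the objects meeting $\mathcal E_j(m)$.

This graph is connected. Indeed, take a $G_j$-path between two objects. To each of its edges not in $G_{j-1}$, assign a vertex of $M_j$ as in Lemma 3(3). Between two consecutive such edges, the path stays in one part or at one vertex of $M_j$. The two assigned vertices are therefore equal, joined, or both joined to one large part. The first and last assigned vertices are equal or joined to the given objects.

Choose a *root* in $U\cap M_j$ and a spanning tree rooted there. Each other object $o$ gets a *source* $m$. If its parent is a vertex, the source is that vertex. If its parent is a large part, the source is the anchor of some vertex of that part lying in $\mathcal E_j(o)$. In both cases $o$ meets

$$Y_j(m)=\mathcal E_j\big(\mathcal E_{\ell(m)}(m)\big)\subseteq U,\qquad |Y_j(m)|\le p(j)^2 .$$

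Let $o$ declare a conflict with all other objects of the same kind that meet $Y_j(m)$.

*Resolving the conflicts.* Give the root the label $b=0$. Give the other vertices of $U\cap M_j$ labels in $\{1,\dots,2p(j)^2+1\}$ that differ on conflicting pairs.

For the large parts, we use Lemma 1 to build a second function $x':V\to\{-4,\dots,4\}^{r'}$. First split $V$ into the components of $G_n$, and then split the clusters from higher levels to lower ones. In a cluster of level $j$, start by splitting off the vertices of level $j$ and the small parts. Then split off the large parts, in an order in which each has at most $2p(j)^2$ earlier conflicts.

In these last splits both sides have more than $j$ vertices, so at least $(j+2)^{r'/2}$ sums are available. At most $4p(j)^2+1$ of them must be avoided, even in the final split, which fixes two sums at once. For a large enough constant $r'$, conflicting parts therefore receive different $x'$-sums.

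*Words.* From a vertex $m$, and for any $j\ge\ell(m)$, allow two kinds of moves:

- go to the unique vertex of $M_j\cap Y_j(m)$ with a specified label $b$;
- go to the root of the unique large component of $G_{j-1}$ that meets $Y_j(m)$ and has a specified $x'$-sum.

A move is undefined if its target is missing or not unique. Moves are computable partial functions, indexed by bounded tuples of integers.

By induction on the level, and then along the spanning tree, the root of $U$ can reach every vertex of $U\cap M_j$, the root of every large part, and every anchor.

Let $\operatorname{word}(v)$ be the lexicographically least among the shortest sequences of moves leading to $v$ from the root of its cluster of level $\ell(v)$. It is computed by starting at the root and always taking the least move that reduces the distance to $v$. A root and a word determine the endpoint, which proves the lemma. ∎

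### 4. Blocks and cells

We now define two sequences of nested partitions of $V$, into *blocks* and into *cells*. Initially $V$ is the only block and the only cell. We process $j=n,n-1,\dots,0$, with four steps for each $j$. When level $j$ begins, every vertex outside $V_j$ is a singleton block.

Let $L\subseteq V_j$ be a block at this time. Call a component of $\Lambda_j[L]$ *exposed* if it contains a vertex $w$ with $u\to_jw$ and $w\not\to_ju$ for some $u\in L$. The steps, performed in all such $L$ and with empty sets discarded, are as follows.

1. Split $L$ into its *core*, the union of the exposed components, and the rest.
2. Split the rest into its components in $\Lambda_j[L]$.
3. Keep the blocks, and split each vertex of $M_j$ off its cell as a singleton cell.
4. Split each vertex of $M_j$ off its block as a singleton block.

After steps 1, 2 and 4, the cells of a block are the classes of its vertices having the same neighbors outside the block. In particular, each cell of $L$ lies in one class of $Q_j$. Both partitions end up discrete. The block of a vertex after any number of steps is computable by updating one set variable, and hence so is its cell.

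Consider one step, a block $B$ before it, and a vertex $u\in B$ whose block after it is $B'$. For a cell $D$ of $B$, define

$$\beta(u,D)=1\iff u\text{ has a neighbor in }D\setminus B'.$$

These bits are constant on each cell of $B'$.

**Lemma 5.** *In steps 1, 2 and 4 the following hold.*

1. *Let $u\in C$ and $w\in D$, where $C$ and $D$ are cells of $B$. If the step puts $u$ and $w$ in different blocks, then*
$$A(u,w)=\beta(u,D)\,\beta(w,C). \tag{4}$$
2. *A cell of $B'$ is determined by the cell of $B$ containing it and by its bits $\beta$.*

*Proof.* Suppose that $w$ lies in a component that is not exposed, and that $u\in L$ lies outside this component. Then $u\not\to_jw$, so $A(u,w)=\operatorname{maj}(u,Q_j(w))$.

Call $u$ *uniform* if it is adjacent to all or none of each set $D\setminus B'$. By the previous paragraph, core vertices are uniform in step 1, and all vertices are uniform in step 2. In step 4 the vertices of $V_{j-1}$ are uniform, because those of $M_j$ are singleton cells.

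If $u$ is uniform, or if $D=\{w\}$, then $\beta(u,D)=A(u,w)$. Up to exchanging $u$ and $w$, this covers every separated pair. Since $\beta(w,C)\ge A(u,w)$, Eq. (4) follows.

The second statement is immediate when $B'$ consists of uniform vertices or is a singleton. The remaining case is the rest in step 1. Its cells are just the old cells restricted to it, because the core is uniform. ∎

For cells $C,D$ of $L$, possibly equal, let $Z(C,D)$ be the set of heads of the one-way arrows $\to_j$ running between $C$ and $D$ in either direction.

**Lemma 6.** $|Z(C,D)|\le8j^2$.

*Proof.* Let $\bar C,\bar D\in Q_j$ contain $C,D$. For $\varepsilon\in\{0,1\}$, put

$$C_\varepsilon=\{u\in C:\operatorname{maj}(u,\bar D)=\varepsilon\},\qquad D_\varepsilon=\{w\in D:\operatorname{maj}(w,\bar C)\ne\varepsilon\}.$$

A pair in $C\times D$ carries a one-way arrow exactly when it lies in some $C_\varepsilon\times D_\varepsilon$. By Eq. (3), $|C_\varepsilon||D_\varepsilon|\le j(|C_\varepsilon|+|D_\varepsilon|)$, so one of the two sets has at most $2j$ elements. Every head lies in that set or receives an arrow from it. The total is at most $2(2j+2j^2)\le8j^2$. ∎

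Each exposed component now chooses one set $Z(C,D)$ that it meets, and declares a conflict with the other components meeting that set. Color the exposed components with $\{0,\dots,16j^2\}$ so that conflicting ones differ. For $m\in L\cap M_j$, let $c(m)$ be the color of its component if this is exposed, and $0$ otherwise.

### 5. Recursion with boundedly many sets

We will order the cells by describing each in terms of older ones. This recursion has unbounded depth, and the next lemma shows that its stack fits into boundedly many sets. Recursive comparison in small space is familiar from tree canonization [18]; here we must do without an input order.

Let $\mathcal F$ consist of the distinct sets in a computable, polynomially long sequence of nested partitions running from $\{V\}$ to the singletons. Suppose that each $X\in\mathcal F$ has a computable integer *rank*, a computable *string*, and a computable collection of *pairs* $\{Y,Y'\}$. Here $Y$ and $Y'$ are members of smaller rank than $X$, possibly equal.

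The *type* $\tau(X)$ consists of the rank, the string and a multiset of items. There is one item for each $Y$ that has maximal rank in some pair of $X$, namely

$$\Big(\tau(Y),\ \{\!\{\tau(Y'):\{Y,Y'\}\text{ is a pair of }X,\ \operatorname{rank}Y'\le\operatorname{rank}Y\}\!\}\Big).$$

Order types lexicographically, comparing multisets by their sorted lists.

**Lemma 7.** *After a bounded addition to the seed, the comparison of types is computable.*

*Proof.* We first give the members addresses. Each non-singleton member has at least two children, which are its maximal proper subsets in $\mathcal F$. Designate a first and a second child.

There is a function $y:V\to\mathbb Z_3$ for which the first child is always the unique child with the largest $y$-sum in $\{0,1,2\}$. To construct it, work downward from $V$. If a member has sum $0$, $1$ or $2$, give its first two children the sums $(2,1)$, $(1,0)$ or $(2,0)$ respectively, and give the others $0$. Another such function identifies the second child. Add both to the seed. The program checks that the two children are well defined and different.

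The address of $\{v\}$ is $(v,0)$. The address of any other member is $(v,1)$, where $v$ is reached by taking its second child and then first children repeatedly. Addresses are distinct and computable. Two set variables can thus store any subfamily of $\mathcal F$.

To compare two multisets, go through the ranks in increasing order. At the current rank, find a least remaining element on each side by a linear scan. Compare these two, and either return the answer or delete both. If only one side runs out at this rank, the answer follows from whether it has elements of higher rank.

This procedure is used for multisets of items, in an *outer frame*, and for the multisets inside items, in an *inner frame*. Across a recursive call, a frame needs to keep only a control state and boundedly many subfamilies of members of its current rank. Its arguments are held in the two preceding frames or are the original input.

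An outer frame calls outer frames of smaller rank and inner frames of no larger rank. An inner frame calls only outer frames of smaller rank. Hence the stack contains at most one frame of each kind at each rank.

All frames of one kind can therefore share the same set variables. A frame records its control state by marking all members of its rank in one of finitely many further variables. The ranks of the frames, and thus their order on the stack, are computable from these marks. ∎

### 6. The code

Apply Lemma 7 to the cells. The rank of a cell is the number of the step at which it first appears. The cell $V$ has rank $0$, an empty string and no pairs. For any other cell, define the string and the pairs as follows.

- A singleton $\{m\}$ with $m\in M_j$, created in step 3 of level $j$, has a string consisting of a special symbol, $\operatorname{word}(m)$ and $c(m)$. Let $L$ be the block of $m$ when level $j$ began. The pairs of $\{m\}$ are the pairs $\{C,D\}$ of cells of $L$ such that the component of $m$ in $\Lambda_j[L]$ meets $Z(C,D)$.
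- Any other cell $C'$, created inside a cell $C$, has the one-bit string $\beta(C',C)$. Its pairs are $\{C,C\}$ and all $\{C,D\}$ with $\beta(C',D)=1$.

**Lemma 8.** *For the proper seed, distinct cells of the same block always have distinct types.*

*Proof.* We use induction on the step. Two old cells are covered by the inductive hypothesis, and an old and a new cell have different ranks.

Suppose that two new cells of one block have the same type. They are then of the same kind. All members of their pairs are cells of one earlier block, so by induction the two cells have the same pairs.

Cells of the second kind therefore have the same parent cell and the same bits. In steps 1, 2 and 4 they coincide by Lemma 5. In step 3 they coincide because each parent produces at most one such cell.

Finally, suppose that the cells are $\{m\}\ne\{m'\}$, of the first kind. Their words agree, so by Lemma 4 they lie in different components of $G_j$, and hence of $\Lambda_j[L]$. Since they share a block, both components are exposed. The set $Z(C,D)$ chosen by one component also meets the other, because the pairs agree. Thus $c(m)\ne c(m')$, a contradiction. ∎

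The program checks Eq. (4) and the conclusion of Lemma 8, and rejects if either fails. Otherwise it can number the cells of each block in the order of their types.

Consider the rooted tree of distinct blocks, whose leaves are the vertices. Label an internal node by the step that splits it. Label a leaf $u$ by the following data for every step: the number of its cell before the step, and the bits $\beta(u,D)$ in the order of the cells $D$.

This labeled tree determines $\Gamma$ up to isomorphism. Given two leaves, their lowest common ancestor specifies a step, and Eq. (4) gives their adjacency from their labels.

Apply Lemma 7 again, now to the blocks. The rank is the cardinality, the string is the label, and the pairs are $\{B',B'\}$ for the children $B'$. Two blocks have the same type exactly when their labeled subtrees are isomorphic.

The program prints the tree in depth-first order, with brackets and labels, in a fixed binary encoding that begins and ends with $1$. It always enters an unfinished child of least type. This needs only the current block and the set of finished vertices. Choices among children of equal type do not affect the output.

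Properties 1 and 2 of Theorem 3 hold for every seed, and the proper seed is accepted. The seed consists of boundedly many sets. ∎

## Supplementary Note C: Proof of Proposition 1

Encoding a machine in a fixed local Hamiltonian is a standard idea [19]. Here the machine must run on an arbitrary connected graph, and its output must be read from the moments.

### 1. Passing to arbitrary rules

The identities $\sum_ia_im_t(\Gamma_i)=0$ are polynomial in the free entries of the rule. If they hold for all symmetric nonnegative rules, they hold for all complex symmetric rules.

Take $\mathcal Q=\mathcal Q_0\times\{1,2\}$, with the start state in the first copy, and put

$$J=\tfrac12\begin{pmatrix}1&-i\\ i&1\end{pmatrix}.$$

Then $J^2=J$ and $JJ^{\mathsf T}=J^{\mathsf T}J=0$. For any rule with head states $\mathcal Q_0$, the operator $T_\Gamma\otimes J+T_\Gamma^{\mathsf T}\otimes J^{\mathsf T}$ on the one-head sector comes from a complex symmetric rule with head states $\mathcal Q$. Its $t$-th moment is $\frac12m_t+\frac12m_t=m_t$. The identities thus hold for every complex rule on $\mathcal Q_0$.

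### 2. Simulating a set program

Each site stores one bit per variable and one parity bit. The blank symbol has all bits zero. The head stores a control state and a parity bit of its own. In every state it may hop along an edge with weight $1$.

In a *sweep*, the head may *visit* any site whose parity equals its own. A visit updates the site and the control state, and flips the parity of the site. The head may end the sweep at any time, flipping its own parity. Thus each site is visited at most once per sweep. We call the sweep *complete* if all sites are visited.

Complete sweeps implement assignments, emptiness tests and the choice of an element. They can also guess a set.

To test adjacency, the head goes to the first singleton. There it has an on-site transition of weight $1$ to the outcome "no". It also has two-site transitions, conditioned on the other site holding the second singleton, of weight $1$ to "yes" and weight $-1$ to "no". Together these form one transition, of weight $1$, to the correct outcome.

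Starting from $q_0$, our machine guesses a seed. It then runs the program of Theorem 3 any positive number of times, clearing the work variables after each *pass*. Finally it erases the seed, makes an empty sweep if its parity is $1$, and returns to $q_0$. Rejection is a dead end. This fixes finite sets $\mathcal A$ and $\mathcal Q_0$.

We attach further weights to the transitions:

| Event | Weight |
|---|---|
| leaving the control state $q_0$ | $z_1$ |
| starting a pass | $z_2$ |
| starting a sweep | $z_3$ |
| visiting a site | $z_4$ |

In each pass the head must also select exactly one printed bit equal to $1$, and every bit printed before it has weight $\theta$. This uses one flag in the control state and no extra steps. If the pass prints $\omega=\omega_0\omega_1\cdots$, the sum over selections is

$$p_\omega(\theta)=\sum_l\omega_l\,\theta^l .$$

Codes begin and end with $1$, so distinct codes give non-proportional polynomials.

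### 3. Extracting the codes

Suppose that the $a_i$ are not all zero, and discard those that vanish. Let $n$ be the largest number of vertices among the remaining graphs.

The moment $m_t(\Gamma_i)$ is a weighted sum over sequences of $t$ transitions. For $r,g\ge1$, consider its coefficient of $z_1z_2^rz_3^gz_4^{ng}$. A sweep visits each site at most once, so this coefficient vanishes if $\Gamma_i$ has fewer than $n$ vertices.

If $\Gamma_i$ has $n$ vertices, all sweeps in the contributing sequences are complete, and the simulation is faithful. All $r$ passes use the same seed, so by Theorem 3(1) they print the same code. The coefficient is therefore

$$\sum_\omega c_{i,\omega}(t,g,r)\,p_\omega(\theta)^r, \tag{5}$$

where $\omega$ runs over the finitely many codes of $\Gamma_i$, and the nonnegative integers $c_{i,\omega}$ count runs.

We now use a known fact about powers of polynomials (compare Ref. [20]), and include its proof.

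**Lemma 9.** *If $p_1,\dots,p_q$ are nonzero and pairwise non-proportional, then $p_1^r,\dots,p_q^r$ are linearly independent for all large $r$.*

*Proof.* The quotient $(p_i^r)^{(l)}/p_i^r$ is a polynomial in $r$ of degree at most $l$, whose coefficient of $r^l$ is $(p_i'/p_i)^l$. Hence the Wronskian of the powers, divided by their product, is a polynomial in $r$ over $\mathbb C(\theta)$. Its coefficient of $r^{q(q-1)/2}$ is the Vandermonde determinant of the distinct functions $p_i'/p_i$. It is therefore nonzero for all but finitely many $r$. ∎

Fix such an $r$ for all codes of the $n$-vertex graphs among the $\Gamma_i$. By Theorem 3(2), different graphs have disjoint sets of codes. Equation (5) and the identity $\sum_ia_im_t(\Gamma_i)=0$ now give $a_ic_{i,\omega}(t,g,r)=0$ for all these graphs and all $\omega,t,g$.

By Theorem 3(3), each of these graphs has an accepted seed. Since it is connected, the head can carry out $r$ passes on that seed. Thus $c_{i,\omega}(t,g,r)>0$ for some $\omega,t,g$, which contradicts $a_i\ne0$. ∎

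## Supplementary Note D: Proof of Theorem 1

Take $d_0=|\mathcal A|(|\mathcal Q|+1)$. If $d>d_0$, regard the extra basis states as non-blank states without a head, on which all rules vanish. Let $|0\rangle$ be the blank state without a head, and let $|1\rangle$ be the blank state with a head in state $q_0$.

Let $\Gamma_1,\dots,\Gamma_k$ be non-isomorphic connected graphs, and let $a_1,\dots,a_k$ be rational and not all zero. Put

$$\Phi(f,h)=\sum_ia_iE(\Gamma_i).$$

The strictly stoquastic pairs form a connected open set $\mathcal S$ in the space of real pairs. On $\mathcal S$, each $H_\Gamma$ is irreducible and has nonpositive off-diagonal entries. By the Perron–Frobenius theorem its lowest eigenvalue is simple, so $\Phi$ is real analytic on $\mathcal S$.

We first show that $\Phi$ is not identically zero. Otherwise, by continuity, it vanishes on the closure of $\mathcal S$. Let $\hat N$ count the heads, let $\hat W$ count the non-blank sites, and put $\hat X=\sum_v(|0\rangle\langle1|+|1\rangle\langle0|)_v$. For a symmetric nonnegative rule and $\lambda,\nu,\epsilon>0$, the Hamiltonian

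$$H_\Gamma=\lambda\hat N+\nu\hat W-T_\Gamma-\epsilon\hat X$$

comes from a pair in the closure of $\mathcal S$.

Take $\lambda>\max_i\|T_{\Gamma_i}\|$. The operator $T_\Gamma$ preserves the number of heads and annihilates states without heads. Hence, at $\epsilon=0$, the unique ground state on each $\Gamma_i$ has all sites in $|0\rangle$, and its energy is zero. The operator $\hat X$ maps this state to $|s\rangle$. Second-order perturbation theory gives

$$E(\Gamma_i)=-\epsilon^2\langle s|(\lambda+\nu\hat W-T_{\Gamma_i})^{-1}|s\rangle+O(\epsilon^3).$$

Take the coefficient of $\epsilon^2$ in $\Phi=0$, let $\nu\to0$, and expand in $1/\lambda$. We obtain $\sum_ia_im_t(\Gamma_i)=0$ for all $t$, contrary to Proposition 1.

It remains to show that $\Phi$ is nonzero at every generic pair. The number $\Phi$ is an eigenvalue of $\sum_ia_iH_{\Gamma_i}$, acting on the tensor product of the Hilbert spaces. The characteristic polynomial of this operator has coefficients that are rational polynomials in the free entries of $(f,h)$. Write it as $z^eR(z)$, where $R(0)$ is not the zero polynomial.

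On $\mathcal S$ we have $\Phi^eR(\Phi)=0$. Since $\Phi$ is analytic and not identically zero, $R(\Phi)=0$ throughout $\mathcal S$. Thus $R(0)$ vanishes wherever $\Phi$ does, and this cannot happen when the entries are algebraically independent. ∎

## Supplementary Note E: Proof of Theorem 2

There are countably many pairs of graphs. It therefore suffices to show, for each non-isomorphic pair $\Gamma,\Gamma'$, that the couplings which fail to separate them form a null set.

Graphs of different orders have spectra of different sizes. For equal orders, equality of spectra is a system of polynomial equations in $(f,h)$. By Corollary 1 these equations do not hold identically, so their solutions form a null set.

The difference $P(\Gamma)-P(\Gamma')$ is real analytic in $(f,h)$, so we only need to show that it is not identically zero. Suppose that it is. Take $H_\Gamma=T_\Gamma+\epsilon\hat X$ for a real symmetric rule. Since $T_\Gamma|0\rangle^{\otimes n}=0$, expanding the exponential gives

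$$P(\Gamma)=1+2\epsilon^2\sum_{t\text{ even}}\frac{(-1)^{t/2+1}}{(t+2)!}\,m_t(\Gamma)+O(\epsilon^3).$$

Rescaling the rule shows that all even moments of $\Gamma$ and $\Gamma'$ agree. The operator $T_\Gamma+\lambda\hat N$ also comes from a real symmetric rule, and its $t$-th moment is $\sum_l\binom tl\lambda^{t-l}m_l(\Gamma)$. Hence the odd moments agree as well.

A head never leaves its component, so the moments are additive over components. By Proposition 1, every connected graph then occurs equally often as a component of $\Gamma$ and of $\Gamma'$. This contradicts $\Gamma\not\cong\Gamma'$. ∎
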